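\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\pr}{pr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Matching the Optimal Bias-Constrained Attack on a Cyber-Physical System Under a Smaller Detection Probability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker steers a linear Gaussian cyber-physical system (CPS) toward a target state while limiting, at each time step, the alarm probability of a $\chi^2$ detector with window size one. Chen, Kar, and Moura limit this probability through a hard bound $\delta$ on the squared bias of the innovation, and they propose a receding horizon algorithm for the resulting problem. We show that this algorithm can be suboptimal. We then construct attacks that compete with the true bias-constrained optimum and obey a smaller bound on the detection probability, although they may exceed the bias bound itself. For every fixed detector and every fixed $\delta$ strictly between zero and the threshold, a randomized attack does this for all plants in polynomially many arithmetic operations, up to an exponentially small error in the cost. As $\delta\to0$, a switched linear attack, found by one convex program, costs no more than the optimum and lowers the worst-case excess over the false alarm rate from order $\sqrt{\delta}$ to order $\sqrt{\delta/\ln(1/\delta)}$. This rate and its constant are optimal in the worst case over plants. We also determine exactly when the optimal zero-bias attack is optimal at the false alarm rate.
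\end{abstract}

\section{Introduction}
An adversary who alters the sensor readings and actuator commands of a cyber-physical system (CPS) can move the plant away from its operating point while the monitoring software reports little that is unusual. To judge a detector, one needs to know how well such an adversary can perform at a given risk of detection, and whether that performance is computationally within reach.

Earlier work measures this risk in several ways. Mo and Sinopoli~\cite{Mo} bound the alarm probability of a $\chi^2$ detector in terms of the bias that an attack adds to the innovation. References~\cite{Bai,Zhou} use divergence and likelihood criteria. The sensor attacks of~\cite{Guo,Hashemi} use the current innovation to preserve either its distribution or the alarm rate. Attacks that steer the plant to a target are studied in~\cite{Chen1}, with a penalty on the detection statistic.

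The closest work is that of Chen, Kar, and Moura~\cite{Chen2}, who minimize a quadratic steering cost subject to a hard bound $\delta$ on the squared normalized bias. Write $J^*_\delta$ for the optimal cost and $\alpha_\delta$ for the bound on the detection probability that follows from~\cite{Mo}. Their Theorem~1 attains $J^*_0$ by linear feedback. Their Theorem~2 asserts that a receding horizon algorithm attains $J^*_\delta$ for $\delta>0$. That assertion fails already for a scalar plant, as Section~\ref{sect:counter} shows. The weakness of receding horizon certainty equivalence under hard bounds was seen numerically in~\cite{Chatterjee}, which optimizes over policies that are linear in nonlinear functions of the noise.

General methods for multistage stochastic programs give approximate solutions. They allow an error $\varepsilon N$ over $N$ stages, with constants that depend on Lipschitz bounds or similar data. The bound for dual dynamic programming in~\cite{Leclere} is exponential in the state dimension, and the bounds for the recursive gradient methods of~\cite{Zhang,Cetin} are exponential in a power of $1/\varepsilon$. These results do not deliver the cost $J^*_\delta$ and the detection bound $\alpha_\delta$ together in polynomial time.

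This paper delivers both, up to an exponentially small error in the cost, and lowers the detection bound. We keep the model of~\cite{Chen2} and constrain the detection probability at each step directly, so our attacks need not obey the bias bound. For a fixed detector with threshold $\tau$ and a fixed $\delta\in(0,\tau)$, Theorem~\ref{thm:main} gives a polynomial-time randomized attack whose detection probability is at most $\alpha_\delta-c$, with $c>0$ independent of the plant and the horizon. When the bias constraint is active and enough precision is used, its cost is strictly below $J^*_\delta$. No invertibility or conditioning assumption is added to the model. The gain does not come from slack in $\alpha_\delta$, which is the exact worst case for optimal bias-constrained attacks (Section~\ref{sect:family}).

Two further results concern small bias. Theorem~\ref{thm:sharp} finds, as $\delta\to0$, the sharp asymptotics of the least detection probability at which cost $J^*_\delta$ can be reached on every plant. Theorem~\ref{thm:zero} shows that the zero-bias attack of~\cite{Chen2} can be beaten at the false alarm rate exactly when some sensor is attackable and that attack is not already an unconstrained optimum.

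The proof of Theorem~\ref{thm:main} borrows the projection onto causal policies from~\cite{RW}, the recursive simulation of gradient iterates from~\cite{Zhang,Cetin}, the Hoeffding decomposition and noise operator as presented in~\cite{ODonnell}, the polynomial approximation of AND from~\cite{NS}, and exponential weights~\cite{CBL}. Its main new ingredient is a reversible Markov kernel that lowers the alarm bound to first order and disturbs linear functions only to second order. The resulting margin absorbs the approximation errors.

Section~\ref{sect:background} describes the model and the problems. Section~\ref{sect:bounds} gives two estimates of the detection probability. Sections~\ref{sect:zero} and~\ref{sect:positive} treat $\delta=0$ and $\delta>0$. Section~\ref{sect:examples} contains examples, and Section~\ref{sect:conclusion} concludes. The lemmas are proved in the appendix.

\section{Background}\label{sect:background}
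\subsection{Notation}
The Euclidean norm is $|\cdot|$. We write $\|\cdot\|$ for the $L^2$ norm of a random vector and for the norm of a matrix or operator, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\zeta\sim\mathcal N(0,I_p)$, and $f$ is the density of $|\zeta|$. It is smooth and positive on $(0,\infty)$.

\subsection{System Model}
As in~\cite{Chen2}, the plant is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+\Gamma e_t+w_t,\qquad y_t=Cx_t+\Psi e_t+v_t,
\end{equation}
with state $x_t\in\R^n$, output $y_t\in\R^p$, and attack $e_t\in\R^s$. The noises are independent, white, and centered Gaussian, with covariances $\Sigma_w,\Sigma_v\succ0$. We assume that $(A,C)$ is observable and $(A,B)$ is controllable. The CPS runs the steady-state Kalman filter and a feedback controller,
\[
\nu_t=y_t-C\widehat x_{t|t-1},\quad \widehat x_t=\widehat x_{t|t-1}+K\nu_t,\quad u_t=L\widehat x_t,\quad \widehat x_{t+1|t}=(A+BL)\widehat x_t,
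\]
where $A+BL$ is stable. It is in steady state before time $0$. In the absence of an attack, the innovations $\nu_t$ are i.i.d.\ $\mathcal N(0,\Sigma_\nu)$. The detector has threshold $\tau>0$, and the detection probability at time $t$ is
\[
P_{D,t}=\Prob\left(\nu_t^T\Sigma_\nu^{-1}\nu_t>\tau\right).
\]
By a fixed detector we mean a fixed pair $(p,\tau)$.

\subsection{Attacker Model}
The attacker knows the model and acts at times $0,\dots,N$, where $N\ge1$. An \emph{attack} is a square-integrable sequence $e=(e_0,\dots,e_N)$ in which $e_t$ depends on the unaltered measurements $Cx_j+v_j$, $j\le t$, and possibly on a private random seed. Probabilities and expectations include the seed. For a target $x^*$ and weights $Q_t\succ0$, the cost is
\[
J(e)=\E\sum_{t=0}^N(x_t-x^*)^TQ_t(x_t-x^*).
\]

\subsection{Innovation Form}
A superscript $0$ marks the run with the same noise and no attack. Put $\omega_{-1}=\widehat x^0_{0|-1}$ and $\omega_t=\Sigma_\nu^{-1/2}\nu^0_t$ for $0\le t\le N$. These centered Gaussian vectors are independent, and $\omega_t\sim\mathcal N(0,I_p)$ for $t\ge0$. Let $\omega=(\omega_{-1},\dots,\omega_N)$ and $\cF_t=\sigma(\omega_{-1},\dots,\omega_t)$.

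By linearity, $x_t-x_t^0$ is a known linear function of $e_0,\dots,e_{t-1}$, so the attacker can compute $\omega_t$ at time $t$. The part of the measurements before time $0$ that is independent of $\omega_{-1}$ can be counted in the seed. Thus $e_t$ is a function of $\omega_{-1},\dots,\omega_t$ and the seed.

The normalized bias $b_t=\Sigma_\nu^{-1/2}(\nu_t-\nu_t^0)$ is linear in $e_0,\dots,e_t$. The estimate $\widehat x_t^0$ is linear in $\omega_{-1},\dots,\omega_t$. The error $x_t^0-\widehat x_t^0$ is centered and independent of the attacker's information at time $t$, so it adds only a constant to $J$. With $a=\sqrt\tau$, we therefore have
\begin{equation}\label{eq:form}
J(e)=\|X-Me\|^2,\qquad b=Te,\qquad P_{D,t}=\Prob(|\omega_t+b_t|>a).
\end{equation}
Here $X$ is affine in $\omega$, with one constant coordinate that accounts for the estimation errors. The matrices $M$ and $T$ are deterministic, and $T$ is block lower triangular with diagonal blocks $\Sigma_\nu^{-1/2}\Psi$.

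Our algorithms receive $M$, $T$, the coefficients of $X$, and the covariance of $\omega_{-1}$. These follow from the plant and its Kalman filter by linear algebra. We count arithmetic operations on real numbers, including square roots and comparisons, and draws from fixed distributions.

\subsection{Problem Statement}
Let $d=\sqrt\delta$. The optimal cost of the problem in~\cite{Chen2} is
\begin{equation}
J^*_\delta=\inf\{J(e): |b_t|\le d\text{ almost surely for }t=0,\dots,N\}.
\end{equation}
Averaging an attack over its seed preserves the constraint and does not raise the cost, so seedless attacks suffice in this infimum. Write $J^*_\infty$ for the unconstrained optimum and $J^0>0$ for the cost of not attacking. Then $J^*_\infty\le J^*_\delta\le J^0$. Projecting an attack onto the affine functions of $\omega$ shows that $J^*_0$ and $J^*_\infty$ are attained by affine attacks $e^{\rm z}$ and $e^\infty$, which solve finite least squares problems.

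For $0\le\delta<\tau$, the triangle inequality gives the guarantee of~\cite{Mo,Chen2} for bias-constrained attacks:
\begin{equation}\label{eq:alpha}
P_{D,t}\le\alpha_\delta:=\Prob(|\zeta|>a-d).
\end{equation}
The false alarm rate is $\alpha_0$, and $\alpha_\delta=\alpha_0+f(a)\sqrt\delta+O(\delta)$.

We ask three questions. Is $J^*_0$ the least cost at detection probability at most $\alpha_0$? Can cost $J^*_\delta$ be reached in polynomial time within the bound~\eqref{eq:alpha}? How far can that bound be lowered at the same cost?

\section{Detection Probability Estimates}\label{sect:bounds}
The first estimate says that, for a small attack, only the gain applied to innovations near the threshold matters to first order. Let $D_\eta=\{x\in\R^p: a-\eta\le|x|\le a+\eta\}$.

\begin{lemma}[Switched Gains]\label{lem:switch}
Let $0<\eta\le1$ and $0<h\le\eta/(4a+4)$. Let $g$ be independent of $\zeta$ with $\|g\|\le h$, and let $F,H$ be $p\times p$ matrices of norm at most $h$. If $b=g+F\zeta\one\{\zeta\notin D_\eta\}+H\zeta\one\{\zeta\in D_\eta\}$, then
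\[
\Prob(|\zeta+b|>a)\le\alpha_0+\frac{af(a)}{p}\trace H+O\left(h^2+\frac{h^3}{\eta^2}\right),
\]
where the implied constant depends only on $p$ and $\tau$.
\end{lemma}

The second estimate holds for any fixed $\delta\in(0,\tau)$. Put $r_0=a-d$. For small $\eta>0$, define a thin shell and an outer region,
\[
V=\{x:r_0<|x|\le r_0+\eta\},\qquad W=\{x:|x|>2a\},
\]
with standard Gaussian probabilities $\pi_V$ and $\pi_W$. Set
\[
\theta=\frac{4a\eta}{r_0d},\qquad \rho=\frac{r_0}{\E[\,|\zeta|\mid\zeta\in W]}\le\frac12 .
\]
Define a Markov kernel $S_1$ on $\R^p$ as follows. A point of $V$ jumps to $W$ with probability $\theta$, and a point of $W$ jumps to $V$ with probability $\theta\pi_V/\pi_W$. Otherwise the point stays where it is. In a jump, the new radius is drawn from the law of $|\zeta|$ given that $\zeta$ lies in the destination set. The direction is multiplied by an independent random sign of mean $\rho$.

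Let $S$ be the kernel that draws a fresh standard Gaussian vector with probability $\eta^2$ and otherwise applies $S_1$. Let $\omega'$ be obtained from $\omega$ by applying $S$ independently to $\omega_0,\dots,\omega_N$ and keeping $\omega_{-1}$. Define $(\cS q)(\omega)=\E[q(\omega')\mid\omega]$. Finally, let $\cB$ be the set of measurable functions $q=(q_0,\dots,q_N)$ of $\omega$, causal or not, with $q_t\in\R^p$ and $|q_t|\le d$ for all $t$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For all sufficiently small $\eta$, the following hold. The range of $\eta$ and the implied constants depend only on $p,\tau,\delta$.
\begin{enumerate}
\item[(i)] The operator $\cS$ is a self-adjoint contraction on $L^2$ that commutes with every $\E[\,\cdot\mid\cF_t]$.
\item[(ii)] For every $q\in\cB$, every attack, and every $t$,
\[
P_{D,t}\le\alpha_\delta-\tfrac14f(r_0)\eta+O(\eta^2)+16\eta^{-2}\|b_t-\cS q_t\|^2 .
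\]
\item[(iii)] For every seedless attack $e$ with bias $b\in\cB$, there is a seedless attack $e^\circ$ with $J(e^\circ)\le J(e)$ whose bias satisfies $\|b^\circ_t-\cS b_t\|^2=O(\eta^4)$ for all $t$.
\end{enumerate}
\end{lemma}

\section{Attacks at the False Alarm Rate}\label{sect:zero}
Zero bias is sufficient for detection at the false alarm rate. The next theorem determines when this restriction raises the attacker's cost.

\begin{theorem}[Optimality of the Zero-Bias Attack]\label{thm:zero}
There is an attack with $J<J^*_0$ and $P_{D,t}\le\alpha_0$ for all $t$ if and only if $\Psi\ne0$ and $J^*_0>J^*_\infty$. In that case, the attack can be chosen seedless and with $P_{D,t}<\alpha_0$ for all $t$.
\end{theorem}

The attack suppresses a few false alarms and spends the probability that it saves. Sensor attacks that control the alarm rate appear in~\cite{Hashemi}. Here a single attackable sensor direction is enough.

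\begin{IEEEproof}[Proof (Theorem~\ref{thm:zero})]
If $J^*_0=J^*_\infty$, no attack has lower cost. If $\Psi=0$, then $b_t$ is independent of $\omega_t$. The noncentral $\chi^2$ tail $\Prob(|\zeta+g|>a)$ is strictly increasing in $|g|$, so $P_{D,t}\le\alpha_0$ forces $b_t=0$ almost surely. This proves necessity.

For sufficiency, choose $\bar e$ such that $u=\Sigma_\nu^{-1/2}\Psi\bar e$ is a unit vector. Let $L_t$ be the coefficient of $\omega_t$ in $(Te^\infty)_t$, and fix $\vartheta>0$ with $\vartheta\trace L_t\le1/2$ for all $t$. Consider
\[
e=e^{\rm z}+h\left[\vartheta(e^\infty-e^{\rm z})+e'\right],\qquad e'_t=-\bar e\,u^T\omega_t\one\{\omega_t\in D_\eta\}.
\]
By convexity and the Cauchy--Schwarz inequality, the derivative of $J(e)$ at $h=0$ is at most
\[
-\vartheta(J^*_0-J^*_\infty)+2\sqrt{J^*_0}\,\|Me'\|.
\]
Since $\|Me'\|\to0$ as $\eta\to0$, we can fix $\eta\le1$ so that this is negative.

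The bias $b_t$ has the form in Lemma~\ref{lem:switch}, with $\zeta=\omega_t$, $\|g\|=O(h)$, $F=h\vartheta L_t$, and $H=h(\vartheta L_t-uu^T)$. As $\trace H\le-h/2$, we get $P_{D,t}\le\alpha_0-af(a)h/(2p)+O(h^2)$, with constants that may now depend on the plant and on $\eta$. Every small $h>0$ gives the required attack.
\end{IEEEproof}

\section{Attacks Matching a Positive Bias Bound}\label{sect:positive}
We give two constructions. The first covers every $\delta\in(0,\tau)$. The second is much simpler and is asymptotically optimal for small $\delta$.

\subsection{Polynomial-Time Attack with $0<\delta<\tau$}
\begin{theorem}[Attack Strategy with $0<\delta<\tau$]\label{thm:main}
Fix $p$, $\tau$, and $\delta\in(0,\tau)$. There are constants $c,C_0>0$, depending only on these three numbers, with the following property. For every plant with $p$ outputs, every $x^*$, $Q_t$, and $N$, and every integer $\ell\ge1$, a randomized algorithm implements an attack with
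\begin{equation}\label{eq:main}
J\le J^*_\delta-c\,(J^*_\delta-J^*_\infty)+2^{-\ell}J^0,\qquad P_{D,t}\le\alpha_\delta-c\quad(t=0,\dots,N).
\end{equation}
It uses at most $C_0\,\mathrm{poly}(n,s,N,\ell)$ operations in total, and the degree of the polynomial is an absolute constant.
\end{theorem}

If $J^*_\delta>J^*_\infty$, the cost is strictly below $J^*_\delta$ once $2^\ell>J^0/(c(J^*_\delta-J^*_\infty))$. All randomness of the algorithm, including its preparation, is part of the seed. The proof gives a very small $c$ and a very large $C_0$, so we do not claim that the algorithm is practical.

We need two more lemmas. Fix $\mu>0$ and a probability vector $\lambda=(\lambda_0,\dots,\lambda_N)$ with positive entries. Put $Ge=(Me,Te)$, and give the space of pairs $(x,b)$ the norm
\begin{equation}\label{eq:norm}
|(x,b)|^2=\mu|x|^2+\sum_t\lambda_t|b_t|^2 .
\end{equation}
A whole sequence $q$ is given the norm of $(0,q)$. In particular, $\|q\|\le d$ for $q\in\cB$.

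Let $Z_t$ be the image under $G$ of the deterministic sequences with $e_0=\dots=e_{t-1}=0$, and let $Z_{N+1}=\{0\}$. Let $\Pi_t$ be the orthogonal projector onto $Z_t\cap Z_{t+1}^\perp$. These projectors have mutually orthogonal ranges, so
\begin{equation}
\Pi z=\sum_{t=0}^N\Pi_t\,\E[z\mid\cF_t]
\end{equation}
is an orthogonal projection in $L^2$. Its range is the set of all $Ge$ with $e$ a seedless attack. Indeed, $\Pi_tGe$ depends only on $e_0,\dots,e_t$. Conversely, choose a linear right inverse $G_t^+$ of $G$ on $Z_t$ whose values vanish before time $t$. If each $z_t$ lies in the range of $\Pi_t$ and is known at time $t$, then
\begin{equation}\label{eq:recover}
e=\sum_tG_t^+z_t
\end{equation}
is causal and satisfies $Ge=\sum_tz_t$.

Direct simulation of $\Pi z$ evaluates $z$ at $N+1$ points at least. The next lemma reduces this number after smoothing, which keeps the degree of the running time independent of $p,\tau,\delta$.

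\begin{lemma}\label{lem:sample}
Fix $\eta,\beta>0$ and an integer $k\ge1$. Suppose that a randomized routine maps $\omega$ to a sequence $\widehat q$ with $|\widehat q_t|\le d$ for all $t$, and let $q(\omega)$ be its mean. Then $\Pi(0,\cS^2q)$ can be estimated at $\omega$ with $L^2$ error at most $\beta$, using $O(N^{1/k})$ calls to the routine and polynomial work per call. The implied constant depends only on $\eta,\beta,k,d$.
\end{lemma}

\begin{lemma}\label{lem:oracle}
There is $c\in(0,\alpha_\delta/7]$, depending only on $p,\tau,\delta$, such that for every positive probability vector $\lambda$ and every $\kappa>0$ one can implement an attack $e(\lambda,\kappa)$ with
\begin{equation}\label{eq:oracle}
\kappa\,(J-J^*_\delta)+\sum_t\lambda_tP_{D,t}\le\alpha_\delta-7c .
\end{equation}
One run takes a polynomial number of operations in $n,s,N$, of absolute degree, times a constant that depends only on $p,\tau,\delta$.
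\end{lemma}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:main})]
We first choose $\kappa$ for a given $\lambda$. Let $\kappa_i=(1+c)^ic/J^0$ for $i=0,\dots,I$, where $I$ is the least index with $\kappa_I\ge2^{\ell+1}/J^0$. Let $J_i$ be the cost of $e(\lambda,\kappa_i)$, and let $\Delta_i\in[-1,1]$ be its value of $\sum_t\lambda_tP_{D,t}-(\alpha_\delta-7c)$. By~\eqref{eq:oracle},
\begin{equation}\label{eq:delta}
\kappa_i(J_i-J^*_\delta)\le-\Delta_i .
\end{equation}
In particular, $J_i\le J^*_\delta+1/\kappa_i$ and $\Delta_0\le\kappa_0J^0=c$.

By~\eqref{eq:form}, we can simulate the alarms of these attacks. Hoeffding's inequality then gives estimates $\widehat\Delta_i$ that are all within $c$ of $\Delta_i$, except with probability $c2^{-\ell-1}$. For fixed $c$, this takes $O(\ell^2)$ runs. If some $i\ge1$ satisfies $\widehat\Delta_{i-1}\le2c<\widehat\Delta_i$, take the first one and choose $\vartheta\in[0,1]$ with $\vartheta\widehat\Delta_i+(1-\vartheta)\widehat\Delta_{i-1}=2c$. Use $\kappa_i$ with probability $\vartheta$ and $\kappa_{i-1}$ otherwise. If there is no such $i$, use $\kappa_I$. Call the resulting attack $e(\lambda)$.

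Suppose that the estimates are accurate. In the first case, $\Delta=\vartheta\Delta_i+(1-\vartheta)\Delta_{i-1}$ lies in $[c,3c]$. By~\eqref{eq:delta}, the cost of the mixture satisfies
\[
\kappa_i(J-J^*_\delta)\le-\vartheta\Delta_i-(1-\vartheta)(1+c)\Delta_{i-1}\le-\Delta+c\le0 .
\]
In the second case, $\widehat\Delta_0\le2c$ forces $\widehat\Delta_I\le2c$. Thus $\Delta_I\le3c$, and $J_I\le J^*_\delta+2^{-\ell-1}J^0$. If the estimates are inaccurate, the cost is still at most $J^*_\delta+J^0/c$. Averaging over the estimates shows that $e(\lambda)$ satisfies
\begin{equation}\label{eq:lambda}
J\le J^*_\delta+2^{-\ell}J^0,\qquad\sum_t\lambda_tP_{D,t}\le\alpha_\delta-3c .
\end{equation}

Next we choose $\lambda$. Start from the uniform vector $\lambda^1$ and perform $R=\lceil\ln(N+1)/(2c^2)\rceil$ rounds. In round $j$, simulate one run of $e(\lambda^j)$ and record its alarm indicators $Y^j_t\in\{0,1\}$. Take $\lambda^{j+1}_t$ proportional to $\lambda^j_t\exp(4cY^j_t)$. The regret bound for exponential weights~\cite[Theorem 2.2]{CBL} gives, for every $t$ and every outcome,
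\[
\sum_{j=1}^RY^j_t-\sum_{j=1}^R\sum_{t'}\lambda^j_{t'}Y^j_{t'}\le\frac{\ln(N+1)}{4c}+\frac{cR}{2}\le cR .
\]
Take expectations and use~\eqref{eq:lambda}. The attack that picks $j$ uniformly and runs $e(\lambda^j)$ with fresh randomness has $P_{D,t}=R^{-1}\sum_j\E Y_t^j\le\alpha_\delta-2c$ for every $t$. It also obeys the cost bound in~\eqref{eq:lambda}. Running this attack with probability $1-c$, and $e^\infty$ with probability $c$, gives~\eqref{eq:main}.
\end{IEEEproof}

\subsection{Switched Linear Attack with Small $\delta$}
For small $\delta$, put $\eta=d\ln(1/d)$, and define $\bar r$ and $m$ by
\begin{equation}\label{eq:match}
\E\left[|\zeta|^2\one\{|\zeta|>\bar r\}\right]=\E\left[|\zeta|^2\one\{\zeta\in D_\eta\}\right]=pm .
\end{equation}
Consider attacks that apply one gain to innovations near the threshold and another gain to the rest:
\begin{equation}\label{eq:class}
e=\bar e+F_{-1}\omega_{-1}+\sum_{j=0}^N\left(F_j\one\{\omega_j\notin D_\eta\}+H_j\one\{\omega_j\in D_\eta\}\right)\omega_j .
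\end{equation}
For causality, the block rows of $F_j$ and $H_j$ before time $j$ are zero. Let $\widehat F_t$ and $\widehat H_t$ be the $t$-th block rows of $TF_t$ and $TH_t$. We choose the coefficients by solving
\begin{equation}\label{eq:program}
\min J(e)\quad\text{subject to}\quad\E|b_t|^2\le\delta,\quad\|\widehat H_t\|_F^2\le p\delta/\bar r^2\quad(t=0,\dots,N).
\end{equation}
This is a convex quadratically constrained quadratic program of polynomial size. Its minimum is attained, because $Ge$ ranges over a closed subset of a finite-dimensional space, the constraints bound $Te$, and $J$ is coercive in $Me$.

\begin{theorem}[Sharp Detection Probability as $\delta\to0$]\label{thm:sharp}
Fix $p$, $\tau$, and $\varepsilon\in(0,1)$, and put
\[
\varphi(\delta)=f(\sqrt\tau)\sqrt{\frac{\tau\delta}{\ln(1/\delta)}} .
\]
There is $\delta_0>0$, depending only on $p,\tau,\varepsilon$, such that the following hold for $0<\delta\le\delta_0$.
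\begin{enumerate}
\item[(a)] For every plant with $p$ outputs and every $x^*$, $Q_t$, and $N$, a solution of~\eqref{eq:program} has $J\le J^*_\delta$ and $P_{D,t}\le\alpha_0+(1+\varepsilon)\varphi(\delta)$ for all $t$.
\item[(b)] There is an instance with $p$ outputs and $N=1$, depending on $\delta$, on which every attack with $J\le J^*_\delta$ has $P_{D,0}\ge\alpha_0+(1-\varepsilon)\varphi(\delta)$.
\end{enumerate}
\end{theorem}

Compared with~\eqref{eq:alpha}, the excess over the false alarm rate is asymptotically multiplied by $\sqrt{\tau/\ln(1/\delta)}$. This factor tends to zero, though slowly. Part (b) applies to all attacks, whatever their computational cost.

\begin{IEEEproof}[Proof (Theorem~\ref{thm:sharp})]
Take any seedless attack $e^*$ with bias $b^*\in\cB$. Project each of its coordinates in $L^2$ onto the span of the coordinates of
\[
1,\qquad\omega_{-1},\qquad\omega_j\one\{|\omega_j|\le\bar r\},\qquad\omega_j\one\{|\omega_j|>\bar r\}\qquad(0\le j\le N).
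\]
These vectors are mutually orthogonal, and the last two have covariances $(1-m)I_p$ and $mI_p$. The projection preserves causality, fixes $X$, and commutes with $M$ and $T$. It therefore raises neither $J$ nor $\E|b_t|^2$.

Let $\widehat H_t$ be the coefficient of $\omega_t\one\{|\omega_t|>\bar r\}$ in the projected bias at time $t$. Bessel's inequality for $b^*_t\one\{|\omega_t|>\bar r\}$ gives
\[
m\|\widehat H_t\|_F^2\le\delta\,\Prob(|\zeta|>\bar r)\le\delta pm/\bar r^2 .
\]
Now keep all coefficients, and replace each event $\{|\omega_j|>\bar r\}$ by $\{\omega_j\in D_\eta\}$. By~\eqref{eq:match} and rotational symmetry, the two pieces of $\omega_j$ keep their first and second moments. They still sum to $\omega_j$. Hence $J$ and $\E|b_t|^2$ do not change, and we obtain a feasible point of~\eqref{eq:program} with cost at most $J(e^*)$. The value of the program is thus at most $J^*_\delta$.

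The left side of~\eqref{eq:match} is $\exp(-(1+o(1))\bar r^2/2)$, and the middle term is of order $\eta=\delta^{1/2+o(1)}$. So $\bar r^2=(1+o(1))\ln(1/\delta)$. For any feasible point, $b_t$ has the form in Lemma~\ref{lem:switch}, and
\[
\E|b_t|^2=\|g\|^2+(1-m)\|\widehat F_t\|_F^2+m\|\widehat H_t\|_F^2 .
\]
Once $m\le1/2$ and $\bar r^2\ge p$, the norms of $g$, $\widehat F_t$, and $\widehat H_t$ are at most $h=2d$, and $h/\eta\to0$. Moreover, $\trace\widehat H_t\le\sqrt p\,\|\widehat H_t\|_F\le pd/\bar r$. Lemma~\ref{lem:switch} yields
\[
P_{D,t}\le\alpha_0+af(a)\frac d{\bar r}+O\left(d^2+\frac d{\ln^2(1/d)}\right)=\alpha_0+(1+o(1))\varphi(\delta),
\]
uniformly over instances. This proves (a). Section~\ref{sect:family} proves (b).
\end{IEEEproof}

\section{Examples}\label{sect:examples}
Both examples use $n=s=p$ and
\begin{equation}\label{eq:plant}
A=\vartheta I,\quad B=C=\Sigma_v=Q_t=I,\quad\Sigma_w=(1-\vartheta^2/2)I,\quad L=0,\quad0<\vartheta<1.
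\end{equation}
The prediction error covariance is then $I$, so $K=I/2$ and $\Sigma_\nu=2I$. The attacker's estimate $\widetilde x_t=\widehat x_t^0+x_t-x_t^0$ obeys
\[
\widetilde x_0=\omega_{-1}+\omega_0/\sqrt2,\qquad\widetilde x_{t+1}=\vartheta\widetilde x_t+\Gamma e_t+\omega_{t+1}/\sqrt2 .
\]
The covariance of $\sqrt2\,\omega_{-1}$ is $\vartheta^2(1-\vartheta^2)^{-1}I$.

\subsection{The Receding Horizon Attack Can Be Suboptimal}\label{sect:counter}
At each step, Algorithm~1 of~\cite{Chen2} optimizes the remaining inputs as functions of the current information and applies the first one. Fix any $\delta>0$ and put $r=\sqrt{\delta/8}$. Take $p=1$, $\vartheta=1/2$, $\Gamma=1$, $\Psi=4$, $N=2$, and $x^*=2r$. Since $\Gamma=AK\Psi$, the attack leaves $x_t-\widehat x_{t|t-1}$ unchanged. Thus $b_t=4e_t/\sqrt2$, and the constraint is $|e_t|\le r$.

The deviation $\xi_t=\widetilde x_t-x^*$ obeys $\xi_{t+1}=\xi_t/2-r+e_t+\omega_{t+1}/\sqrt2$. Up to a constant, the best choice of $e_1$ leaves cost $\frac14\dist^2(\xi_1,[0,4r])$ at time $2$. The choice of $e_0$ fixes $z=\E[\xi_1\mid\cF_0]\in[\xi_0/2-2r,\xi_0/2]$, and an optimal attack minimizes
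\[
z^2+\tfrac14\E\dist^2\left(z+\zeta/\sqrt2,[0,4r]\right).
\]
The algorithm minimizes this expression with $\zeta$ deleted. On the event $0<\xi_0<4r$, which has positive probability, it therefore selects the interior point $z=0$. The derivative of the correct expression there is
\[
\tfrac12\E\left[(\zeta/\sqrt2-4r)_+-(-\zeta/\sqrt2)_+\right]<0 .
\]
So the algorithm has cost strictly above $J^*_\delta$. The proof of~\cite[Theorem 2]{Chen2} exchanges a minimum and an expectation although the planned inputs cannot depend on the next observation.

\subsection{Worst Cases for the Detection Probability}\label{sect:family}
For any $p$ and $\sigma>0$, take $N=1$, $x^*=0$, $\Psi=\sqrt2I$, and $\Gamma=-\gamma I$ with $\gamma=\vartheta/(\sqrt2\sigma)$. Then $b_0=e_0$, the input $e_1$ can cancel $b_1$ at no cost, and
\begin{equation}\label{eq:family}
J=J^*_\infty+\gamma^2\|b_0-b^\infty\|^2,\qquad b^\infty=\sigma(\omega_0+\sqrt2\,\omega_{-1})\sim\mathcal N\left(0,\frac{\sigma^2}{1-\vartheta^2}I\right).
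\end{equation}
The optimal bias-constrained $b_0$ is the projection of $b^\infty$ onto the ball of radius $d$. The algorithm of~\cite{Chen2} returns it, since $N=1$.

First fix $\delta\in(0,\tau)$, take $\sigma=d/(a-d)$, and let $\vartheta\to0$. On the event $|\omega_0|>a-d$, the norm $|\omega_0+b_0|$ tends in probability to $|\omega_0|+d>a$. Hence $P_{D,0}\to\alpha_\delta$. The bound~\eqref{eq:alpha} is therefore the exact worst case for optimal bias-constrained attacks.

To prove Theorem~\ref{thm:sharp}(b), put $\varepsilon'=\varepsilon/3$ and $\vartheta=\sigma=(1-\varepsilon')\sqrt{\delta/\ln(1/\delta)}$, and let $\delta\to0$. By~\eqref{eq:family}, every attack with $J\le J^*_\delta$ satisfies
\[
\|b_0-b^\infty\|^2\le\E\left[|b^\infty|^2\one\{|b^\infty|>d\}\right]=\sigma^2\,\delta^{\frac{1+o(1)}{2(1-\varepsilon')^2}}=o(\sigma^3),
\]
because $\sigma=\delta^{1/2+o(1)}$. Also $\|b^\infty-\sigma\omega_0\|^2=O(\sigma^4)$. Markov's inequality gives $\Prob(|b_0-\sigma\omega_0|>a\varepsilon'\sigma)=o(\sigma)$, uniformly over these attacks. Therefore
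\[
P_{D,0}\ge\Prob\left((1+\sigma)|\omega_0|>a(1+\varepsilon'\sigma)\right)-o(\sigma)=\alpha_0+\left((1-\varepsilon')^2-o(1)\right)\varphi(\delta).
\]
Since $(1-\varepsilon')^2>1-\varepsilon$, part (b) follows.

\section{Conclusion}\label{sect:conclusion}
For a fixed $\chi^2$ detector with window size one and a fixed $\delta\in(0,\tau)$, a polynomial-time attack matches the optimal bias-constrained cost, to exponential precision, under a strictly smaller detection bound. For small $\delta$, we found the sharp asymptotics of the best bound that holds for all plants. At $\delta=0$, we characterized when zero bias is optimal at the false alarm rate. All of these guarantees concern the alarm probability at each single step. Longer detector windows, practical constants in Theorem~\ref{thm:main}, and the best plant-independent bound for a fixed $\delta$ are not settled here.

\appendix
\subsection{Proof of Lemma~\ref{lem:switch}}
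\begin{IEEEproof}
For $x\in\R^p$, let $\psi(x)=\Prob(|(I+H)\zeta+x|>a)$. This function is even. Its Hessian is bounded by a constant, because $\|H\|\le1/4$ and the second derivatives of a Gaussian density are integrable. Thus $\E\psi(g)\le\psi(0)+O(h^2)$.

Write $\zeta=|\zeta|u$, with $u$ uniform on the sphere and independent of $|\zeta|$. We have $a/|(I+H)u|=a-a\,u^THu+O(h^2)$ and $\E[u^THu]=\trace H/p$. Hence
\[
\psi(0)=\alpha_0+af(a)\trace H/p+O(h^2).
\]

It remains to bound the probability of the event
\[
\zeta\notin D_\eta,\qquad|(I+F)\zeta+g|>a\ge|(I+H)\zeta+g| .
\]
If $|g|\le\eta/2$, the event is impossible, since $(a+1)h\le\eta/4$ puts both norms on the same side of $a$ as $|\zeta|$. If $\eta/2<|g|\le1$, it forces $|\zeta|\le2(a+1)$, so $|\zeta+g|$ is within $2(a+1)h$ of $a$. Given $g$, this has probability $O(h)$. Finally, $\Prob(|g|>\eta/2)\le4h^2/\eta^2$ and $\Prob(|g|>1)\le h^2$. The event thus has probability $O(h^3/\eta^2+h^2)$.
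\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{IEEEproof}
Take $\eta$ so small that $V$ and $W$ are disjoint and all the probabilities defining $S$ are at most one.

(i) Start $S_1$ from a standard Gaussian vector. Jumps from $V$ to $W$ and jumps from $W$ to $V$ both have total probability $\theta\pi_V$. In both cases the two radii are independent with their conditional laws, and the pair of directions has the same symmetric law. So $S_1$ is reversible, and hence so is $S$. The product operator $\cS$ is then a self-adjoint contraction. It commutes with averaging over any set of the coordinates $\omega_0,\dots,\omega_N$, because $S$ preserves the Gaussian law.

(ii) Fix all coordinates except $x=\omega_t$. Then $\cS q_t$ has the form $v(x)=(S\phi)(x)$ with $|\phi|\le d$, so $|v|\le d$. Let $x=ru\in V$ with $|u|=1$, and let $r'$ be the radius after a jump. Then
\[
v(x)-v(-x)=(1-\eta^2)\left\{(1-\theta)\left[\phi(x)-\phi(-x)\right]+\theta\rho\,\E\left[\phi(r'u)-\phi(-r'u)\right]\right\}.
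\]
This vector has norm at most $2d(1-\theta/2)$. Consequently,
\[
\tfrac12\left(|x+v(x)|^2+|-x+v(-x)|^2\right)\le(r+d)^2-\theta rd\le(a+\eta)^2-4a\eta=(a-\eta)^2 .
\]
At least one of the two norms is therefore at most $a-\eta$. By symmetry, $|x+v(x)|\le a-\eta$ on a part of $V$ of probability at least $\pi_V/2$. Also, $|x+v(x)|\le a-\eta/4$ whenever $|x|\le r_0-\eta/4$. Hence
\[
\Prob\left(|\omega_t+\cS q_t|>a-\eta/4\right)\le\Prob(|\zeta|>r_0-\eta/4)-\frac{\pi_V}2=\alpha_\delta-\tfrac14f(r_0)\eta+O(\eta^2).
\]
An alarm outside this event requires $|b_t-\cS q_t|>\eta/4$. Markov's inequality gives (ii).

(iii) The mean displacement of $S_1$ at $x=ru$ is $\theta(r_0-r)u$ on $V$. It has norm at most $\theta\pi_Vr/\pi_W$ on $W$, and it vanishes elsewhere. Since $\theta$ and $\pi_V$ are $O(\eta)$, its $L^2$ norm is $O(\eta^2)$. The same is true of $S$.

Let $\cP$ be the orthogonal projection, applied to each coordinate, onto the functions $\phi(\omega_{-1})+\sum_{t\ge0}l_t^T\omega_t$ with constant vectors $l_t$. The mean displacements at different times are independent and centered, so $\|(I-\cS)\cP\|=O(\eta^2)$. Taking adjoints gives $\|\cP(I-\cS)\|=O(\eta^2)$.

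Both $\cP$ and $\cS$ preserve causality and commute with constant matrices. Define
\[
e^\circ=\cP e+(I-\cP)\cS(I-\cP)e .
\]
Since $\cP X=X$, we have $J(e)=\|X-\cP Me\|^2+\|(I-\cP)Me\|^2$. Passing to $e^\circ$ keeps the first term and does not raise the second. Finally,
\[
b^\circ_t-\cS b_t=(I-\cS)\cP b_t+\cP(I-\cS)(I-\cP)b_t ,
\]
which has norm $O(\eta^2)$ because $\|b_t\|\le d$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{IEEEproof}
For $U\subseteq\{0,\dots,N\}$, let $\mathcal H_U$ consist of the square-integrable functions of $\omega_{-1}$ and $(\omega_i)_{i\in U}$ that have mean zero in each $\omega_i$, $i\in U$. The Hoeffding decomposition~\cite[Section 8.3]{ODonnell} states that $L^2$ is the orthogonal sum of these spaces. Averaging over the coordinates in a set $R$ multiplies $\mathcal H_U$ by $\one\{U\cap R=\emptyset\}$. The operator $\cS$ maps $\mathcal H_U$ into itself with norm at most $(1-\eta^2)^{|U|}$. Let $\mathcal H_{t,U}$ be the space of such functions with values in the range of $\Pi_t$. On it, $\Pi$ is multiplication by $\one\{U\subseteq\{0,\dots,t\}\}$.

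Put $\beta'=\beta/(3d)$, which we may assume is below one. Choose an integer $m\ge2$ so large that $m'=\lceil\sqrt m\ln(2/\beta')\rceil\le m/k$. Following~\cite{NS}, let $\mathsf T$ be the Chebyshev polynomial of degree $m'$, and consider
\[
\mathsf T\left(\frac{x_1+\dots+x_m}{m-1}\right)\Big/\,\mathsf T\left(\frac m{m-1}\right).
\]
The denominator is at least $\frac12\exp(m'/\sqrt m)\ge1/\beta'$, because $\cosh(1/\sqrt m)\le m/(m-1)$. So this polynomial is within $\beta'$ of $x_1\cdots x_m$ on $\{0,1\}^m$. Write its multilinear form as $\sum_{|I|\le m'}c_I\prod_{j\in I}x_j$. By multilinearity, this form is within $\beta'$ of $x_1\cdots x_m$ on all of $[0,1]^m$.

Write the times $0,\dots,N$ with $m$ digits in base $n_0=\lceil(N+1)^{1/m}\rceil$, with the most significant digit first. For each $j$, call the first $j-1$ digits of a time its $j$-prefix. Give the prefixes of all lengths independent uniform colors from a set of size $n_1=\lceil m/(\beta'\eta^2)\rceil$. Let $R_j(t)$ be the set of times whose $j$-prefix has the same color as that of $t$ and whose $j$-th digit exceeds that of $t$. Every time after $t$ lies in some $R_j(t)$. A time up to $t$ lies in a given $R_j(t)$ with probability at most $1/n_1$.

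For $I\subseteq\{1,\dots,m\}$, let $R_I(t)=\bigcup_{j\in I}R_j(t)$. Let $\omega^R$ be $\omega$ with the coordinates in $R$ drawn afresh. Define
\[
(\Pi^Iz)(\omega)=\E\Big[\sum_t\Pi_t\,z\big(\omega^{R_I(t)}\big)\,\Big|\,\omega\Big].
\]
On $\mathcal H_{t,U}$, this is multiplication by $\prod_{j\in I}x_j$, where $x_j=\Prob(U\cap R_j(t)=\emptyset)$. The product $x_1\cdots x_m$ is zero if $U$ contains a time after $t$, and it is at least $1-m|U|/n_1$ otherwise. Both $\Pi$ and $\Pi^I$ vanish on the orthogonal complement of the spaces $\mathcal H_{t,U}$. Hence
\[
\Big\|\Big(\Pi-\sum_Ic_I\Pi^I\Big)\cS^2\Big\|\le\beta'+\frac m{n_1}\max_{i\ge0}i(1-\eta^2)^{2i}\le2\beta' .
\]
Replacing $\Pi$ by $\sum_Ic_I\Pi^I$ thus causes an error of at most $2\beta/3$.

To sample $\Pi^I(0,\cS^2q)$, draw the colors. The set $R_I(t)$ is determined by $|I|$ digits and $|I|$ colors, so it takes at most $(n_0n_1)^{m'}=O(N^{1/k})$ values as $t$ varies. For each value $R$, draw $\omega^R$, apply the product kernel twice, and call the routine at the resulting point to obtain $\widehat q^R$. Return $\sum_t\Pi_t(0,\widehat q^{R_I(t)})$.

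Given $\omega$, this sample is unbiased. Each query point has the law of $\omega$, so the second moment of the sample is $\sum_t\E|\Pi_t(0,\widehat q)|^2\le d^2$. Averaging $\lceil(\sum_I|c_I|/\beta')^2\rceil$ independent samples for each $I$ makes the total sampling error at most $\beta/3$. This number and the number of sets $I$ depend only on $\beta,k,d$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:oracle}}
\begin{IEEEproof}
Let $\eta$ be small, and put $\mu=\kappa\eta^2/16$, $k=\lceil\eta^{-4}\rceil$, and $\beta=\eta^2/k$. In the norm~\eqref{eq:norm}, define
\[
\Phi(q)=\|(I-\Pi)(X,\cS q)\|^2=\min_e\Big\{\mu J(e)+\sum_t\lambda_t\|b_t-\cS q_t\|^2\Big\},
\]
where the minimum is over seedless attacks. Lemma~\ref{lem:smooth}(iii) gives $\inf_{\cB}\Phi\le\mu J^*_\delta+O(\eta^4)$.

Let $\pr$ select the second component of a pair. Since $\cS$ commutes with $\Pi$, we have $q-\frac12\nabla\Phi(q)=\cA q+g$, where
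\[
\cA q=q-\cS^2q+\pr\Pi(0,\cS^2q),\qquad g=\cS\pr\Pi(X,0).
\]
The quadratic form of $I-\cA$ is $\|(I-\Pi)(0,\cS q)\|^2$. Thus $0\preceq\cA\preceq I$, and $\nabla\Phi$ is $2$-Lipschitz. The function $g$ can be evaluated exactly, because $\Pi(X,0)$ is affine in $\omega$ and the mean of $S$ is explicit.

The projection onto $\cB$, written $\clip$, moves each $q_t(\omega)$ to the nearest point of the ball of radius $d$. Set $q^0=0$ and $q^{j+1}=\clip(\cA q^j+g)$. This is the projected gradient method with step $1/2$. It satisfies the standard inequality~\cite[Lemma 2.3]{BT}, valid in any Hilbert space,
\[
\Phi(q^{j+1})\le\Phi(q)+\|q-q^j\|^2-\|q-q^{j+1}\|^2\qquad(q\in\cB).
\]
Taking $q=q^j$ shows that the values do not increase. Summing over $j$ then gives
\begin{equation}\label{eq:gradient}
\Phi(q^k)\le\inf_{\cB}\Phi+d^2/k\le\mu J^*_\delta+O(\eta^4).
\end{equation}

We simulate the iterates recursively. The routine $\widehat q^{\,0}$ returns zero. Let $\bar q^{\,j}$ be the mean of the routine $\widehat q^{\,j}$. The routine $\widehat q^{\,j+1}$ estimates $\cA\bar q^{\,j}$ with $L^2$ error at most $2\beta$, adds $g$, and clips. It uses sample averages for $\bar q^{\,j}-\cS^2\bar q^{\,j}$ and Lemma~\ref{lem:sample} for the remaining term. Clipping, averaging over the seed, and $\cA$ are all nonexpansive, so induction gives
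\[
\|\bar q^{\,k}-q^k\|\le\|\widehat q^{\,k}-q^k\|\le2k\beta=2\eta^2 .
\]
Each level makes $O(N^{1/k})$ calls to the level below. For fixed $\eta$, one call to $\widehat q^{\,k}$ therefore causes $O(N)$ calls in total.

The attack runs as follows. At time $t$, extend the observed $\omega_{-1},\dots,\omega_t$ by fresh innovations, apply the product kernel once, and call $\widehat q^{\,k}$. Let $Y^{(t)}$ be the average of $k$ independent outputs of this procedure. Set
\[
z_t=\Pi_t\left(\E[X\mid\cF_t],\,Y^{(t)}\right),
\]
and compute $e_t$ from $z_0,\dots,z_t$ by~\eqref{eq:recover}.

Given $\omega$, the mean of $Ge=\sum_tz_t$ is $\Pi(X,\cS\bar q^{\,k})$. The mean square deviation from it is at most $k^{-1}\sum_t\E|\Pi_t(0,\widehat q^{\,k})|^2\le d^2/k$. For each fixed seed, $Ge$ lies in the range of $\Pi$. Pythagoras' theorem and~\eqref{eq:gradient} now give
\begin{align*}
\mu J(e)+\sum_t\lambda_t\|b_t-\cS q^k_t\|^2&=\Phi(q^k)+\|Ge-\Pi(X,\cS q^k)\|^2\\
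&\le\Phi(q^k)+4\eta^4+d^2/k\le\mu J^*_\delta+O(\eta^4).
\end{align*}
Multiply by $16/\eta^2$ and apply Lemma~\ref{lem:smooth}(ii) with $q=q^k$. The result is
\[
\kappa(J-J^*_\delta)+\sum_t\lambda_tP_{D,t}\le\alpha_\delta-\tfrac14f(r_0)\eta+O(\eta^2),
\]
with an implied constant that depends only on $p,\tau,\delta$. Fix $\eta$ so small that the right side is at most $\alpha_\delta-f(r_0)\eta/8$ and that this number is nonnegative. The lemma holds with $c=f(r_0)\eta/56$.
\end{IEEEproof}

\begin{thebibliography}{16}
\bibitem{Mo} Y.~Mo and B.~Sinopoli, ``On the performance degradation of cyber-physical systems under stealthy integrity attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016.
\bibitem{Bai} C.-Z.~Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, 2017.
\bibitem{Zhou} H.~Zhou and R.~Hu, ``Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach,'' arXiv:2605.05545, 2026.
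\bibitem{Guo} Z.~Guo, D.~Shi, K.~H.~Johansson, and L.~Shi, ``Optimal linear cyber-attack on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~1, 2017.
\bibitem{Hashemi} N.~Hashemi, C.~Murguia, and J.~Ruths, ``A comparison of stealthy sensor attacks on control systems,'' arXiv:1710.02597, 2017.
\bibitem{Chen1} Y.~Chen, S.~Kar, and J.~M.~F.~Moura, ``Cyber physical attacks with control objectives,'' arXiv:1607.05927, 2016.
\bibitem{Chen2} Y.~Chen, S.~Kar, and J.~M.~F.~Moura, ``Optimal attack strategies subject to detection constraints against cyber-physical systems,'' arXiv:1610.03370, 2016.
\bibitem{Chatterjee} D.~Chatterjee, P.~Hokayem, and J.~Lygeros, ``Stochastic model predictive control with bounded control inputs: A vector space approach,'' arXiv:0903.5444, 2009.
\bibitem{Leclere} V.~Lecl\`ere, ``SDDP has polynomial iteration complexity in the horizon,'' arXiv:2610.12713, 2026.
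\bibitem{Zhang} J.~Zhang and P.~Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.
\bibitem{Cetin} S.~Cetin, Y.~Chen, and D.~A.~Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.
\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, ``Scenarios and policy aggregation in optimization under uncertainty,'' \emph{Math. Oper. Res.}, vol.~16, no.~1, 1991.
\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{NS} N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol.~4, 1994.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{BT} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, 2009.
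\end{thebibliography}
\end{document}
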